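# The error exponent of the best majority decision function for independent features

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

This paper determines how much accuracy can be lost when the Bayes decision function is replaced by the best possible majority vote. Let a character be Θ₁ or Θ₂, with probabilities $p_1,p_2>0$. It is to be identified from features $X_1,\dots,X_n$ that are independent given the character. Under Θᵢ, the feature $X_k$ has a known density $f_{ik}$, and $f_i=\prod_k f_{ik}$. The features need not be identically distributed. The Bayes error probability is $P_e=\int\min(p_1f_1,p_2f_2)$.

Chu and Chueh [5] bound $P_e$ by the error of a *Bayes majority decision function*. Here $n$ is odd, and feature $k$ votes for Θ₁ when $q_{1k}f_{1k}\ge q_{2k}f_{2k}$. Their definition leaves the $q_{ik}$ free, but their general bound uses the least favorable ones. That choice can be arbitrarily poor, since one nearly perfect feature may be outvoted by nearly useless ones. We ask how good their bound becomes when the $q_{ik}$ are chosen optimally. We also allow graded votes.

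**Definition 1.** Let $K\ge2$ and $D=K-1$. A *$K$-level majority decision function* consists of ballots $u_k(x_k)\in\{0,\dots,D\}$, and decides Θ₁ if and only if $\sum_k u_k>nD/2$. The infimum of the error probabilities of these functions is $P_e^{(K)}$. Put

$$R_K(n)=\sup\frac{\ln P_e}{\ln P_e^{(K)}},$$

where the supremum is over all priors and all systems of $n$ independent features with $P_e>0$.

For $K=2$ and odd $n$, the infimum may be restricted to Bayes majority decision functions. Indeed, with the other ballots fixed, the best $u_k$ has the form above, with $q_{ik}$ proportional to $p_i$ times the probability under Θᵢ that vote $k$ is decisive (compare [10]). The case $K=3$ is majority voting with abstention.

The answer involves the constants

$$c_K=\max_{\gamma\ge1}\frac{2\ln(1+D\gamma)}{1+\gamma}.\tag{1}$$

Our main result is that

$$R_K(n)=\frac{\ln n}{c_K}+O(1),\tag{2}$$

with a remainder bounded uniformly in $n$ and $K$. In particular:

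(a) For ordinary majority voting the worst loss factor in the exponent is $(e/2)\ln n+O(1)$.

(b) For $K\ge5$ it is $\log_K n+O(1)$.

(c) For ordinary majority voting with two-valued features, a variant of the proof gives $\frac12\log_2 n+O(1)$.

Earlier work has studied optimal weighting and the loss from quantization. The optimal weights for binary votes are classical [3, 7], and Berend and Kontorovich [1] estimate the error exponent of the weighted vote up to constant factors. Tsitsiklis [11] treats many identical sensors with a fixed distribution.

The closest results we know are those of Pensia, Jog and Loh [8], related to [2] and extended to general priors in [6]. They concern identically distributed observations, $K$-valued messages and *unrestricted* processing of the messages. In that setting the required sample size $n^*$ grows by a factor $O(\max\{1,(\log n^*)/K\})$, and this order is attained. In (2) the features are arbitrary independent ones, the messages may only be added, and the leading constant is exact. Quantization and equal weighting can each cost a logarithm, but (2) shows that together they cost only one.

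Section 2 gives the lower bound in (2), and Section 3 the upper bound. Section 4 treats two-valued features and larger alphabets.

Throughout, $C$ denotes absolute constants, $y_+=\max(y,0)$ and $\ln_+y=(\ln y)_+$. We write $E_i$ for expectation under Θᵢ.

## 2. A special case

We first locate the maximum in (1). The derivative in $\gamma$ has the sign of

$$\frac{D(1+\gamma)}{1+D\gamma}-\ln(1+D\gamma).$$

This expression decreases in $\gamma$ and is negative at $\gamma=2$. At $\gamma=1$ it is negative exactly when $K\ge5$. Hence the maximum is attained in $[1,2]$, and $c_K=\ln K$ for $K\ge5$. Also $c_2=2/e$, $c_3=1.113\ldots$ and $c_4=1.389\ldots$.

The worst systems consist of truncated geometric features whose strengths decrease harmonically.

**Theorem 1.** For all $n\ge1$ and $K\ge2$,

$$R_K(n)\ge\frac1{c_K}\ln\frac{n+2K+1}{2K+1}\ge\frac{\ln n}{c_K}-3.$$

This holds with equal priors, and even if the quota $nD/2$ may be replaced by any other.

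*Proof.* Let $N$ be large and $0<\eta<1$. Put $W_k=\lfloor N/(k+2K)\rfloor-1$. On $\{0,\dots,W_k\}$ let

$$f_{2k}(x)\propto\eta^{x},\qquad f_{1k}(x)\propto\eta^{W_k-x}.$$

Fix any ballots, and write

$$U(x)=\sum u_k(x_k),\qquad A(x)=\sum x_k,\qquad B(y)=\sum(W_k-y_k),\qquad T=c_KN/2.$$

We claim that there are $x,y$ with

$$A(x)\le T,\qquad B(y)\le T,\qquad U(x)\ge U(y).\tag{3}$$

Given (3), either $x$ is recognized as Θ₁ or $y$ is recognized as Θ₂. So the error probability is at least $\frac12(1-\eta)^n\eta^T$. On the other hand,

$$P_e\le\int\sqrt{f_1f_2}\le\prod(W_k+1)\eta^{W_k/2}.$$

Letting $\eta\to0$ and then $N\to\infty$ gives $R_K(n)\ge c_K^{-1}\sum_{k=1}^n(k+2K)^{-1}$, which implies the theorem.

We prove (3) by Lagrangian relaxation. If $U$ is maximal at some $x$ with $A(x)\le T$, take $y=(W_k)$. If it is minimal at some $y$ with $B(y)\le T$, take $x=0$. Suppose neither occurs.

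For small $s>0$ the function $A-sU$ is minimized at $0$. For large $s$ all its minimizers have $A>T$. Hence for some $s>0$ it has a minimizer with $A\le T$ and another with $A>T$. The minimizers form a product set, so two of them, $x$ and $x'$, differ in one coordinate and satisfy $A(x)\le T<A(x')$.

The difference $A(x')-A(x)=s(U(x')-U(x))$ lies in $[s,sD]$ and is at most $N/(2K)$. Thus

$$s\le N/(2K),\qquad T-sD<A(x)\le T.$$

In the same way we find $0<t\le N/(2K)$ and a minimizer $y$ of $B+tU$ with $T-tD<B(y)\le T$. Therefore

$$U(y)-U(x)<\sum_k h_k+2D-T\Big(\frac1s+\frac1t\Big),\tag{4}$$

where

$$h_k=\min_{\xi,\zeta}\Big[\frac{\xi}{s}+\frac{W_k-\zeta}{t}+u_k(\zeta)-u_k(\xi)\Big].$$

Replacing $u_k(\xi)$ by $D-u_k(W_k-\xi)$ interchanges $s$ and $t$ in $h_k$. We may therefore assume $s\le t$, and we show that

$$h_k\le\min\{D,\ (W_k+1-s)_+/t\}.\tag{5}$$

The choice $(\xi,\zeta)=(0,W_k)$ gives $h_k\le D$, and gives $h_k\le0$ if $u_k(W_k)\le u_k(0)$. Otherwise let $z<W_k$ be the last point with $u_k(z)\le u_k(0)$. If $z+1\ge s$, the choice $(0,z)$ gives (5). If $z+1<s$, the choice $(z+1,z)$ gives

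$$h_k\le\frac{W_k-z}{t}+\frac{z+1-s}{s}\le\frac{W_k+1-s}{t}.$$

The function $F(v)=\min\{D,(N/v-s)_+/t\}$ is nonincreasing. It equals $D$ on $(0,2]$, because $s+Dt\le N/2$. By (5), $h_k\le F(k+2K)$. Consequently

$$\sum_kh_k+2D\le\int_0^\infty F(v)\,dv=\frac Nt\ln\Big(1+\frac{Dt}{s}\Big)\le T\Big(\frac1s+\frac1t\Big),$$

where the last step is (1) with $\gamma=t/s$. Now (4) gives (3). ∎

The loss in this example is caused by equal weighting. The single bits $1\{x_k>W_k/2\}$ have Bhattacharyya coefficients $O(\eta^{W_k/4})$. With optimal weights they retain about half of the Bayes exponent.

## 3. Majority decision functions

We now show that no independent system is worse, apart from a bounded term. For $n=1$ a single ballot reproduces the Bayes decision, so let $n\ge2$. Put

$$V=-\ln P_e^{(K)},\qquad \lambda=\frac{n}{\lfloor n/2\rfloor}\le\min\Big(3,\,2+\frac3n\Big).$$

Constant decisions are available, so $e^{-V}\le\min(p_1,p_2)$. In particular $V\ge\ln2$.

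We may assume that each $L_k=\ln(f_{1k}/f_{2k})$ is bounded. To arrange this, mix each of $f_{1k},f_{2k}$ with a fraction $\varepsilon$ of the other. Every error probability changes by at most $n\varepsilon$, and we let $\varepsilon\to0$ at the end.

For $0\le\theta\le1$ put

$$\psi_k=-\ln\int f_{1k}^{\theta}f_{2k}^{1-\theta}\ge0,\qquad \Psi=\sum\psi_k.$$

The first lemma bounds the Bayes exponent by $\Psi$ and a fluctuation term. It uses the tilting method of Shannon, Gallager and Berlekamp [9].

**Lemma 1.** For some $\theta\in(0,1)$,

$$-\ln P_e\le V+\Psi+3\sigma+\ln4,\qquad\text{where }\ \sigma^2=\sum_k(2\psi_k+\psi_k^2).$$

*Proof.* Since $P_e\ge e^{-V}\int\min(f_1,f_2)$, it suffices to bound this integral. Let $L=\sum L_k$, and let $\mu_\theta$ be the product measure with density $e^{\Psi}f_1^\theta f_2^{1-\theta}$.

The probability $\mu_\theta(L\ge0)$ is continuous in $\theta$. If it is at least $\frac12$ at $\theta=0$, or at most $\frac12$ at $\theta=1$, then $\int\min(f_1,f_2)\ge\frac12$ and any $\theta$ will do. Otherwise choose $\theta$ so that it equals $\frac12$. Then $0$ is a median of $L$, and by symmetry we may suppose $\theta\le\frac12$.

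Under $\mu_\theta$ we have $Ee^{-\theta L_k}=Ee^{(1-\theta)L_k}=e^{\psi_k}$. Jensen's inequality then gives $E\cosh(\theta L_k)\le e^{\psi_k}$. The function $\cosh\sqrt y$ is convex, and $\ln\cosh y\ge\sqrt{1+y^2}-1$. Hence

$$E(\theta L_k)^2\le2\psi_k+\psi_k^2.$$

So $\theta L$ has variance at most $\sigma^2$, and its mean is within $\sigma$ of its median $0$. By Chebyshev's inequality, $\mu_\theta(0\le\theta L\le3\sigma)\ge\frac14$. On this event $\min(f_1,f_2)=f_2$, which is at least $e^{-\Psi-3\sigma}$ times the density of $\mu_\theta$. ∎

Fix this $\theta$. To bound $\Psi$ in terms of $V$, we try out particular ballots. For $s,t>0$ and a bounded integer-valued function $u$ of $x_k$, define

$$g_k(u)=-\frac{t\ln E_2e^{su}+s\ln E_1e^{-tu}}{s+t}.$$

Adding a constant to $u$ does not change $g_k$, and $g_k=0$ for constant $u$.

**Lemma 2.** Suppose that $D_k=\max u_k-\min u_k\le D$ and $\sum D_k\le nD/2$. Then $\sum_kg_k(u_k)\le V$. Without the second condition, $\sum_kg_k(u_k)\le\lambda V$.

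*Proof.* Normalize so that $\min u_k=0$. Let $U=\sum u_k$ and $G=\sum g_k(u_k)$, and suppose $G>0$. The rule that decides Θ₁ when $U\ge r$ has, by Chernoff's bound [4], conditional error probabilities at most

$$e^{-sr}\prod E_2e^{su_k}\qquad\text{and}\qquad e^{tr}\prod E_1e^{-tu_k}.$$

Choose $r$ to make these equal. Both are then $e^{-G}<1$, so the rule is not constant and $1\le\lceil r\rceil\le\sum D_k$.

The integer $\lfloor nD/2\rfloor+1-\lceil r\rceil$ therefore lies between $0$ and $\sum(D-D_k)$. Distribute it among the ballots as additive constants, giving at most $D-D_k$ to ballot $k$. The rule becomes a $K$-level majority decision function, so $G\le V$.

For the last assertion, keep the $\lfloor n/2\rfloor$ ballots with the largest $g_k$ and make the others constant. ∎

Interchanging the characters, together with $u\to-u$ and $s\leftrightarrow t$, leaves Lemma 2 unchanged. Lemmas 3–5 use only Lemma 2 and $V\ge\ln2$. We may thus assume $\theta\ge\frac12$.

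We split each $\psi_k$ into $(\psi_k-15)_+$ and $\min(\psi_k,15)$. The first part is handled by the following numerical lemma.

**Lemma 3.** Let $Q\ge2$ and $w_1,\dots,w_n\ge0$. Suppose that for every $z>0$ and every set $S$ of at most $n/2$ indices,

$$\sum_{k\in S}\big[\min(Qz,w_k)-z-2\big]\le V.\tag{6}$$

Then

$$\sum(w_k-10)_+\le V\big(\log_Q\min(n,V)+C\big),\qquad \sum(w_k-10)_+^2\le CV^2.$$

*Proof.* Arrange the $w_k$ in decreasing order. Apply (6) with $z=w_k/2$ to the first $\min(k,\lfloor n/2\rfloor)\ge k/3$ indices. This gives $w_k\le4+6V/k$, and the second assertion follows.

Let $J=\min(\lfloor n/2\rfloor,\lceil V\rceil)$, so that $J\le3\min(n,V)$. If $k>J$, then either $k>V$ and $w_k\le10$, or $k>n/2$ and $(w_k-10)_+\le12V/n$. These indices contribute at most $12V$.

For $k\le J$ we have $w_k\le18V/k$. Put $z_i=Q^iV/J$, and let $I$ be the least integer with $z_I\ge18V$. Then $I\le\log_QJ+6$. The set $S_i=\{k\le J:w_k>z_i\}$ has at most $18J\,2^{-i}$ elements. Telescoping, and then applying (6) to each $S_i$, we obtain

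$$\sum_{k\le J}(w_k-z_0)_+=\sum_{i=0}^{I-1}\sum_{k\in S_i}\big[\min(z_{i+1},w_k)-z_i\big]\le IV+72J.$$

Since $Jz_0=V$, the first assertion follows. ∎

**Lemma 4.** We have

$$\sum(\psi_k-15)_+\le V\Big(\frac{\ln\min(n,V)}{c_K}+C\Big),\qquad\sum(\psi_k-15)_+^2\le CV^2.$$

*Proof.* Let $\gamma\in[1,2]$ attain the maximum in (1). Put $Q=1+D\gamma$ and $\kappa=(1-\theta)/\theta\le1$. Given $z>0$, define $s$ and $t$ by

$$z=\frac{\kappa s}{1+\kappa\gamma},\qquad t=\kappa\gamma s.$$

The variable $Y=\theta L_k+\psi_k$ satisfies $E_2e^Y=1$ and $E_1e^{-\kappa Y}=e^{-(1+\kappa)\psi_k}$. Use the ballot

$$u=\min\{D,\lfloor Y_+/s\rfloor\}.$$

Then $e^{su}\le1+e^Y$. When $u<D$ we have $tu\ge\kappa su\ge\kappa(Y-s)$. Hence

$$E_2e^{su}\le2,\qquad E_1e^{-tu}\le e^{-tD}+e^{\kappa s-(1+\kappa)\psi_k}.$$

Substitution in $g_k$ gives

$$g_k(u)\ge\min\Big\{Qz,\ \frac{1+\kappa}{1+\kappa\gamma}\,\psi_k\Big\}-z-\ln2.$$

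Since $(1-\kappa)(\gamma-1)\ge0$, the coefficient of $\psi_k$ is at least $2/(1+\gamma)$. The parameters $s,t$ do not depend on $k$, so Lemma 2 gives (6) with $w_k=2\psi_k/(1+\gamma)$. Now apply Lemma 3, noting that

$$(\psi_k-15)_+\le\frac{1+\gamma}2(w_k-10)_+,\qquad\frac{1+\gamma}{2\ln Q}=\frac1{c_K}.\qquad∎$$

For the bounded parts we average over the spacing of the thresholds. This is the idea behind the reverse Markov inequality of [8], but here we must keep track of the constant.

**Lemma 5.** We have

$$\sum\min(\psi_k,15)\le V\Big(\frac{0.91}{c_K}\ln_+\frac nV+C\Big).$$

*Proof.* Let $\bar f_k=(f_{1k}+f_{2k})/2$ and $\tau_k=(f_{1k}-f_{2k})/(f_{1k}+f_{2k})$. Under $\bar f_k$, the variable $\tau_k$ has mean zero. Let $\nu$ be the sum over $k$ of the laws of $|\tau_k|$ under $\bar f_k$. It is a measure of mass $n$ on $[0,1]$.

*Step 1: reduction to moments of $\nu$.* Taylor's theorem and $2\theta(1-\theta)\le\frac12$ give, uniformly in $\theta$ and $|\tau|\le1$,

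$$(1+\tau)^\theta(1-\tau)^{1-\theta}\ge1+(2\theta-1)\tau-\tfrac12\tau^2-C|\tau|^3.$$

So $y_k=1-e^{-\psi_k}$ is at most $\int(\frac12\tau_k^2+C|\tau_k|^3)\bar f_k$. By Jensen's inequality, $y_k^2\le C\int|\tau_k|^3\bar f_k$. Since $\min(\psi_k,15)\le y_k+60y_k^2$, we obtain

$$\sum\min(\psi_k,15)\le\frac12\int\tau^2d\nu+C\int\tau^3d\nu.\tag{7}$$

*Step 2: trial ballots.* Take $s=t=h$. The inequality $\ln y\le y-1$ gives

$$g_k(u)\ge\int(\tau_k\sinh hu-\cosh hu+1)\,\bar f_k.$$

For an integer $a\ge1$ and $\tau\ge0$, let $j(\tau)$ be the number of $i\in\{1,\dots,a\}$ with $(i-\frac12)h\le\tau$. Then $v=hj(\tau)$ is at most $2\tau$, and

$$\tau\sinh v-\cosh v+1=\Big(\tau-\tanh\frac v2\Big)\sinh v\ge\tau v-\frac{v^2}2=\sum_{i=1}^ah\big(\tau-(i-\tfrac12)h\big)_+.$$

If $K\ge5$, take $a=\lfloor D/4\rfloor$ and $u_k=\operatorname{sgn}(\tau_k)\,j(|\tau_k|)$. These ballots have $D_k\le D/2$, and we put $\beta=1$.

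If $K\le4$, take $a=D$. Use first $u_k=j((\tau_k)_+)$ and then $u_k=-j((-\tau_k)_+)$, and put $\beta=2\lambda$.

In both cases Lemma 2 yields

$$\int\sum_{i=1}^ah\big(\tau-(i-\tfrac12)h\big)_+\,d\nu(\tau)\le\beta V\qquad\text{for all }h>0.\tag{8}$$

*Step 3: averaging over $h$.* The term $i=1$ gives $\nu[h,1]\le2\beta V/h^2$. Put $\tau_0=\min(1,\sqrt{V/n})$. Integrating this tail bound, we find

$$\int\tau^3d\nu\le6\beta V,\qquad\tau_0\int\tau\,d\nu\le n\tau_0^2+2\beta V\le CV.\tag{9}$$

The sum in (8) vanishes for $h\ge2$. Its integral against $dh/h$ over $(0,\infty)$ equals $H_a\tau^2$, where

$$H_a=\sum_{i=1}^a\frac1{2i-1}\ge1+\frac12\ln\frac{2a+1}3.$$

The range $h<\tau_0/a$ contributes at most $\tau\tau_0$ to that integral. Integrating (8) over $[\tau_0/a,2]$ and using (9) therefore gives $H_a\int\tau^2d\nu\le\beta V\ln(2a/\tau_0)+CV$. Since $\ln(2a)\le CH_a$,

$$\frac12\int\tau^2d\nu\le V\Big(\frac{\beta}{4H_a}\ln_+\frac nV+C\Big).\tag{10}$$

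For $K\ge5$ we have $(2a+1)/3\ge K/8$, so $4H_a\ge4+2\ln(K/8)\ge1.8\,c_K$.

For $K=2,3,4$ we have $\beta/4\le1+3/(2n)$, and the term $3/(2n)$ is absorbed in $C$. The corresponding values of $H_a$ are $1$, $\frac43$ and $\frac{23}{15}$, so $c_K/H_a<0.91$ in each case. The lemma follows from (7), (9) and (10). ∎

**Theorem 2.** There is an absolute constant $C$ such that, for every $K\ge2$, all priors and every system of $n$ independent features,

$$P_e\le P_e^{(K)}\le P_e^{1/\rho},\qquad\rho=\frac{\ln n}{c_K}+C.$$

Together with Theorem 1, this proves (2).

*Proof.* Let $\Psi_0=\sum\min(\psi_k,15)$. By Lemma 4,

$$\sigma^2\le C\Psi_0+C\sum(\psi_k-15)_+^2\le C(\Psi_0+V^2).$$

Since $V\ge\ln2$, it follows that $3\sigma\le0.09\,\Psi_0+CV$. As $1.09\times0.91<1$, Lemmas 1, 4 and 5 give

$$-\ln P_e\le1.09\,\Psi_0+\sum(\psi_k-15)_++CV\le V\Big(\frac{\ln\min(n,V)+\ln_+(n/V)}{c_K}+C\Big).$$

The last numerator equals $\ln n$. ∎

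## 4. Applications and examples

**(a) Binomial distributions.** When every feature is two-valued, the Bayes decision function is a weighted vote [3, 7]. A Bayes majority decision function amounts to an unweighted vote of a subcommittee with a quota. The next theorem gives the worst loss from discarding the weights.

**Theorem 3.** If $K=2$ and the supremum in Definition 1 is restricted to two-valued features, then it equals $\frac12\log_2n+O(1)$.

*Proof.* For the lower bound, take equal priors. Let $X_k$ equal $1$ under Θ₁ and $0$ under Θ₂, except with probability $\eta^{1/(k+1)}$.

Given any ballots, suppose that exactly $j$ of them are $u_k=x_k$. The others are constant or equal to $1-x_k$. Among those $j$ features, select the $\lceil j/2\rceil$ with the largest indices. Let $x$ be $1$ exactly at the selected features, and let $y$ be $0$ exactly there. Then $U(x)\ge U(y)$. The sum of $1/(k+1)$ over the selected features is at most

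$$\sum_{k=\lfloor j/2\rfloor+1}^{j}\frac1{k+1}\le\ln2.$$

As in Theorem 1, the error probability is at least $(\frac12-o(1))\eta^{\ln2}$ as $\eta\to0$. Meanwhile $P_e\le\prod_k2\eta^{1/(2k+2)}$. The supremum is thus at least $\frac12\log_2\frac{n+2}2$.

For the upper bound it suffices to prove Lemmas 4 and 5 with $\ln4$ in place of $c_K$. Fix $k$, let $\pi_i=f_{ik}(1)$ and $\bar\pi_i=1-\pi_i$, and label the two values so that $\pi_1\ge\pi_2$.

For Lemma 4, take $s=z/(1-\theta)$ and $t=z/\theta$. Suppose first that $\psi_k\ge\ln2$. The identity

$$e^{-\psi_k}=\pi_1^\theta\pi_2^{1-\theta}+\bar\pi_1^\theta\bar\pi_2^{1-\theta}$$

shows that $\pi_2,\bar\pi_1\le\frac12$. It follows that $\pi_2^{1-\theta}\le2^\theta e^{-\psi_k}$ and $\bar\pi_1^\theta\le2^{1-\theta}e^{-\psi_k}$. The ballot $u=x_k$ has $E_2e^{su}\le1+\pi_2e^s$ and $E_1e^{-tu}\le\bar\pi_1+e^{-t}$. Hence

$$g_k(u)\ge\min(z,\psi_k)-(z-\psi_k)_+-2\ln2=\min(2z,2\psi_k)-z-2\ln2.$$

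If $\psi_k<\ln2$, a constant ballot satisfies the same inequality. So (6) holds with $Q=2$ and $w_k=2\psi_k$, and Lemma 3 gives the required version of Lemma 4.

For Lemma 5, take $s=t=h$, and put

$$\omega_k=\tfrac12(\pi_1\bar\pi_2+\pi_2\bar\pi_1),\qquad\tau_k'=\frac{\pi_1-\pi_2}{2\omega_k}\in[0,1].$$

For $u=x_k$ a direct computation gives

$$g_k(u)=-\tfrac12\ln\big[1-2\omega_k(\tau_k'\sinh h-\cosh h+1)\big].$$

Using this ballot when $\tau_k'\ge h/2$, and a constant otherwise, we get $g_k\ge\omega_kh(\tau_k'-h/2)_+$. Thus (8) holds with $a=1$ and $\beta=\lambda$ for the measure with masses $\omega_k$ at the points $\tau_k'$. Its total mass is at most $n$, so Step 3 gives

$$\tfrac12\sum\omega_k\tau_k'^2\le V\big(\tfrac12\ln_+(n/V)+C\big).$$

Finally, let $e_k=\int\tau_k^2\bar f_k$. Then

$$e_k=\frac{(\pi_1-\pi_2)^2}{4\omega_k-(\pi_1-\pi_2)^2},\qquad\text{so}\qquad\omega_k\tau_k'^2=\frac{e_k}{1+e_k}\ge e_k-\int|\tau_k|^3\bar f_k.$$

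By (7) and (9), Lemma 5 holds with coefficient $\frac12$, which is less than $0.91/\ln4$. ∎

**(b) Larger alphabets.** Suppose there are $m$ characters, with positive priors and independent features. Hold a separate $K$-level majority vote for each pair, and choose the character that wins all its contests, if there is one.

**Corollary.** With $\rho$ as in Theorem 2, the infimum of the error probabilities of such systems is at most $(m-1)P_e^{1/\rho}$.

*Proof.* Let $P_e(i,j)=\int\min(p_if_i,p_jf_j)$. An error requires the true character to lose a contest. By Theorem 2, the infimum is therefore at most

$$\sum_{i<j}(p_i+p_j)\Big(\frac{P_e(i,j)}{p_i+p_j}\Big)^{1/\rho}.$$

The weights $p_i+p_j$ sum to $m-1$. Ordering the numbers $p_if_i(x)$ at each $x$ shows that $\sum_{i<j}P_e(i,j)\le(m-1)P_e$. Jensen's inequality completes the proof. ∎

**(c) Number of levels.** By (2), a fixed fraction of the Bayes exponent can be guaranteed for all independent systems if and only if $K$ is at least a fixed positive power of $n$. With $K=\lceil n^\varepsilon\rceil\ge5$ levels, the worst loss factor is at most $1/\varepsilon+C$. The leading terms are collected below.

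**Table: Worst ratio of the Bayes exponent to the majority exponent**

| Features | Levels $K$ | Maximizing $\gamma$ in (1) | Leading term |
|---|---|---|---|
| arbitrary independent | 2 | $e-1$ | $(e/2)\ln n\approx1.359\ln n$ |
| arbitrary independent | 3 | 1.296 | $0.898\ln n$ |
| arbitrary independent | 4 | 1.106 | $0.720\ln n$ |
| arbitrary independent | $\ge5$ | 1 | $\log_Kn$ |
| two-valued independent | 2 | – | $\frac12\log_2n\approx0.721\ln n$ |

These are worst cases, approached by systems with very small error probabilities, and a particular system may lose far less. We have not tried to optimize the bounded remainder, so the table describes growth in $n$ and does not give numerical bounds for small $n$.
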